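\documentclass[12pt]{article}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\calN{\mathcal{N}}
\def\calE{\mathcal{E}}
\def\kl{\mathrm{kl}}
\def\Med{\mathrm{Med}}
\def\Var{\mathrm{Var}}
\numberwithin{equation}{section}

\begin{document}
\title{Two-sided non-asymptotic bounds for percentiles of dependent non-identical random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ have arbitrary continuous distributions and a Gaussian copula with an arbitrary correlation matrix $R=(\rho_{jk})$. We bound the deviations of their sample percentiles by the value of a convex program that depends on $R$ alone. For $R=I$ this recovers Xia's inequalities with the same constants. We also prove lower bounds in terms of the same quantity. They hold with universal constants when the correlations are non-negative, and for every $R$ after a change of signs. For centered normal variables with non-negative correlations, the median is thus governed by a trimmed harmonic mean of the standard deviations $\sigma_k$, with $\sum_{j,k}\rho_{jk}$ in place of $n$. For independent normal variables we determine the expected magnitude of the median within a factor $4$, for all $\sigma_k$, and show that it is at least $(\sqrt n-0.63)/\sum_k\sigma_k^{-1}$. These results answer two questions of Xia.
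\end{abstract}

\section{Introduction}\label{sec:intro}
Sample percentiles are basic tools of robust statistics, and their behavior for i.i.d.\ data is classical \cite{DN}. For independent $X_1,\dots,X_n$ with different continuous distribution functions $F_k$, Xia \cite{Xia} proved that the $m$-th largest value $X^{(m)}$ satisfies
\begin{equation}\label{eq:xia}
\PP\big(X^{(m)}\ge t\big)\le \exp(-2\Delta^2/n)\qquad\text{if }\ \Delta=m-\sum_{k=1}^n\big(1-F_k(t)\big)\ge0,
\end{equation}
and applied this to scale families. If $X_k\sim\calN(0,\sigma_k^2)$ with $\sigma_1\le\dots\le\sigma_n$, it follows that the median $M$ is $O_P\big(\sqrt n/\sum_k\sigma_k^{-1}\big)$, provided that $\sqrt n$ is small compared with $\sigma_1\sum_k\sigma_k^{-1}$.

Later work is conveniently stated through the trimmed harmonic function
\begin{equation}\label{eq:H}
H(u)=\max_{0\le j<n}\ \frac{u-j}{\sum_{k>j}\sigma_k^{-1}},\qquad 0\le u\le n,
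\end{equation}
which goes back to Gordon, Litvak, Sch\"utt and Werner \cite{GLSW}. It equals $u/\sum_k\sigma_k^{-1}$ when $u\le\sigma_1\sum_k\sigma_k^{-1}$. Devroye, Lattanzi, Lugosi and Zhivotovskiy \cite{DLLZ} used $H$ to remove the condition on the scales, at the cost of a logarithmic factor. Louati \cite{Lou} removed that factor and added a lower bound. Up to constant factors, and for $1\lesssim r\lesssim\sqrt n$, the deviation of $M$ at level $e^{-r^2/2}$ lies between $H(cr\sqrt n)$ and $H(Cr\sqrt n)$.

All these results require independence, and none of them determines the order of $\EE|M|$. Both issues were raised in \cite[Section~5]{Xia}, which asks whether the harmonic mean also describes the expected magnitude of the median, and the median of dependent normal variables. Work on sample percentiles under dependence has concentrated on stationary sequences; see for instance \cite{Coe,LS}.

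An example shows what dependence can change. Let $n_2$ normal observations have standard deviation $1$ and let the others have a huge standard deviation. Under independence, the positive and negative noisy observations balance to within about $\sqrt n$, so $n_2\gg\sqrt n$ precise observations hold the median in place. A weak factor common to all observations pushes the noisy ones to the same side, and more precise observations are needed.

\medskip
{\it Question: for a given correlation matrix $R=(\rho_{jk})$, what takes the place of $r\sqrt n$?}
\medskip

The answer is the value $K(r)$ of a convex program, defined in Section~\ref{sec:general}. For every centered normal vector we prove that
$$
\PP\Big(|M|>H\big(\tfrac32K(r)\big)\Big)\le 2e^{-r^2/2}\qquad\text{if }K(r)<\tfrac23n.
$$
When all $\rho_{jk}\ge0$, we prove the converse
$$
\PP\Big(|M|\ge H\big(\tfrac19K(r)\big)\Big)\ge 2\Phi(-r-1)\qquad\text{for all }r\ge2,
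$$
where $\Phi$ is the standard normal distribution function. In this case
\begin{equation}\label{eq:Kpos}
K(r)=\min_{w\in[0,1]^n}\Big\{2\sum_{k=1}^n(1-w_k)+r\sqrt{w^\top Rw}\Big\}.
\end{equation}
Nothing is assumed about the scales, and $R$ may be singular. In the example, with common correlation $\rho\ge0$, the number of precise observations needed is of order $\sqrt n+n\sqrt\rho$. For a general $R$ the converse holds after changing the signs of some variables, and Remark~\ref{rmk:signs} shows that it can fail without this change.

Section~\ref{sec:general} proves the upper and lower bounds for general percentiles and general continuous distributions. Section~\ref{sec:scale} applies them to the median of scale families, including the normal, Cauchy and Laplace distributions. Section~\ref{sec:moments} returns to independent variables and finds the order of every moment of the median.

\section{Two-sided inequalities of percentiles for general continuous distributions}\label{sec:general}
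Let $F_1,\dots,F_n$ be continuous distribution functions, let $R$ be a correlation matrix, and let
\begin{equation}\label{eq:model}
X_k=F_k^{-1}\big(\Phi(Z_k)\big),\qquad Z\sim\calN(0,R),
\end{equation}
where $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. This covers all independent continuous variables ($R=I$) and all normal vectors with positive variances.

Fix unit vectors $v_1,\dots,v_n\in\RR^n$ with $\langle v_j,v_k\rangle=\rho_{jk}$, and write $Z_k=\langle v_k,G\rangle$ with $G\sim\calN(0,I)$. The Euclidean, operator and Frobenius norms are denoted by $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

\begin{definition}\label{def:K}
For $r\ge0$, with $A$ and $C$ ranging over $n\times n$ matrices, let
\begin{align*}
K(r)&=\max\Big\{\sum_k\min\big(2,|Av_k|\big):\ \|A\|_F\le r\Big\},\\
L(r)&=\max\Big\{\sum_k\min\big(2,\langle v_k,x\rangle\big):\ |x|\le r,\ \langle v_k,x\rangle\ge0\text{ for all }k\Big\},\\
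\nu&=\max\Big\{\sum_{j,k}\rho_{jk}C_{jk}:\ C\succeq0,\ C_{kk}\le1\text{ for all }k\Big\}.
\end{align*}
\end{definition}
These quantities depend only on $R$, because the $v_k$ are unique up to an orthogonal map. In the variable $Q=A^\top A$, the first is the maximum of a concave function over $\{Q\succeq0:\mathrm{tr}\,Q\le r^2\}$. Our upper bound is in terms of $K$, and our lower bound rests on $L$. The next lemma compares them.

\begin{lemma}\label{lem:K}
Let $r>0$.
\begin{enumerate}[(a)]
\item $L(r)\le K(r)\le\min(2n,r\sqrt\nu)$, and $K(r)=r\sqrt\nu$ for $r\le2$. Moreover, $n\le\nu\le n\|R\|$ and $\nu\le\sum_{j,k}|\rho_{jk}|$.
\item If all $\rho_{jk}\ge0$, then $L(r)=K(r)$, formula \eqref{eq:Kpos} holds, and $\nu=\sum_{j,k}\rho_{jk}$.
\item If $R$ is invertible with condition number $\kappa$, then $L(r)\ge K(r)/\sqrt\kappa$. If $R=I$, then $K(r)=\min(2n,r\sqrt n)$.
\item For every $R$ there are signs $\varepsilon_k=\pm1$ such that replacing $\rho_{jk}$ by $\varepsilon_j\varepsilon_k\rho_{jk}$ leaves $K$ unchanged and gives $L(r)\ge K(r)/3$.
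\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
(a) Write $|Av_k|=\max_{|u_k|\le1}\langle u_k,Av_k\rangle$ and maximize over $A$ first. For $w\in[0,1]^n$ this gives
\begin{equation}\label{eq:dual}
\max_{\|A\|_F\le r}\sum_kw_k|Av_k|=r\max_{|u_k|\le1}\Big\|\sum_kw_ku_kv_k^\top\Big\|_F
=r\max_{|u_k|\le1}\Big(\sum_{j,k}w_jw_k\rho_{jk}\langle u_j,u_k\rangle\Big)^{1/2}.
\end{equation}
For $w=(1,\dots,1)$ the right side is $r\sqrt\nu$. Hence $K(r)\le r\sqrt\nu$, with equality for $r\le2$ since then $|Av_k|\le2$. The bound $K(r)\le2n$ is clear. Taking $A$ with a single non-zero row $x^\top$ gives $L\le K$. The bounds on $\nu$ follow from the choice $C=I$, from $\mathrm{tr}(RC)\le\|R\|\,\mathrm{tr}\,C$, and from $|C_{jk}|\le1$.

(b) The choice $C_{jk}\equiv1$ gives the value of $\nu$. Let $J$ be the right side of \eqref{eq:Kpos}. Since $\rho_{jk}\ge0$, the quantity \eqref{eq:dual} is at most $r\sqrt{w^\top Rw}$. Together with $\min(2,s)\le2(1-w_k)+w_ks$, this shows $K(r)\le J$.

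It remains to show $J\le L(r)$. By the minimax theorem, the function
$$
(w,x)\mapsto2\sum_k(1-w_k)+\sum_kw_k\langle v_k,x\rangle
$$
has a saddle point $(w^*,x^*)$ on $[0,1]^n\times\{|x|\le r\}$. Its value is $J=\sum_k\min(2,\langle v_k,x^*\rangle)$. If $w^*=0$, then $J=2n$, so all $\langle v_k,x^*\rangle\ge2$. Otherwise $|\sum_kw_k^*v_k|\ge|w^*|>0$, and the maximizer $x^*$ is a positive multiple of $\sum_kw^*_kv_k$. In both cases all $\langle v_k,x^*\rangle\ge0$, so $J\le L(r)$.

(c) Let $\lambda$ be the least eigenvalue of $R$, and let $x$ solve $\langle v_k,x\rangle=r\sqrt{\lambda/n}$ for all $k$. Then $|x|^2=r^2(\lambda/n)\mathbf 1^\top R^{-1}\mathbf 1\le r^2$. Thus $L(r)\ge\min(2n,r\sqrt{n\lambda})$, and both claims follow from (a).

(d) Let $A$ attain $K(r)$. After multiplying it on the left by an orthogonal matrix, we may assume that its rows are orthogonal. Let $x=A^\top\delta$, with $\delta$ uniform on $\{-1,1\}^n$. Then $|x|=\|A\|_F\le r$. If $Av_k\neq0$, then $\langle v_k,x\rangle=|Av_k|\zeta_k$, where $\zeta_k$ is a Rademacher sum with $\EE\zeta_k^2=1$ and $\EE\zeta_k^4\le3$. Since $\min(1,|z|)\ge\frac23z^2-\frac19z^4$,
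$$
\EE\min\big(2,|\langle v_k,x\rangle|\big)\ge\min\big(2,|Av_k|\big)\,\EE\min\big(1,|\zeta_k|\big)\ge\tfrac13\min\big(2,|Av_k|\big).
$$
So some realization of $x$ has $\sum_k\min(2,|\langle v_k,x\rangle|)\ge K(r)/3$. Choose $\varepsilon_k$ with $\langle\varepsilon_kv_k,x\rangle\ge0$ and replace $v_k$ by $\varepsilon_kv_k$. This does not change $K$.
\end{proof}

As in \cite{Xia}, a percentile will be compared with a sum of Bernoulli variables, which are now dependent. We use the geometric Brascamp--Lieb inequality in its Gaussian form \cite[Theorem~1(i)]{CDP}: if $c_k\ge0$ and $\|\sum_kc_kv_kv_k^\top\|\le1$, then for all measurable $f_k\ge0$,
\begin{equation}\label{eq:BL}
\EE\prod_kf_k(Z_k)^{c_k}\le\prod_k\big(\EE f_k(Z_k)\big)^{c_k}.
\end{equation}
(Once the indices with $c_k=0$ are deleted, the hypothesis reads $R\preceq\mathrm{diag}(1/c_k)$.) The passage from \eqref{eq:BL} to entropy is the duality of \cite{CC}, and applying an entropy inequality to a conditioned law is Marton's device \cite{Mar}. Write $\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$.

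\begin{lemma}\label{lem:Bern}
Let $z_k\in[-\infty,\infty]$, $B_k=\mathbf 1\{Z_k>z_k\}$ and $p_k=\EE B_k$.
\begin{enumerate}[(a)]
\item $\Var\big(\sum_kB_k\big)\le\nu/4$.
\item Let $\calE$ be an event of probability $e^{-r^2/2}$, where $r\ge0$, and let $q_k=\EE(B_k\mid\calE)$. There is a matrix $A$ with $\|A\|_F\le r$ such that
$$
\sqrt{2\,\kl(q_k,p_k)}\le|Av_k|\qquad\text{for all }k.
$$
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:Bern}]
(a) Let $b_{kl}$, $l\ge1$, be the coefficients of $B_k-p_k$ in the orthonormal Hermite polynomials of $Z_k$. By Mehler's formula, $\mathrm{Cov}(B_j,B_k)=\rho_{jk}C_{jk}$, where $C_{jk}=\sum_{l\ge1}b_{jl}b_{kl}\rho_{jk}^{l-1}$. The Schur product theorem gives $C\succeq0$, and $C_{kk}=\Var(B_k)\le1/4$. The claim follows from the definition of $\nu$.

(b) Put $y_k=2\,\kl(q_k,p_k)$. Let $f_k(z)$ equal $q_k/p_k$ for $z>z_k$ and $(1-q_k)/(1-p_k)$ otherwise; if $p_k\in\{0,1\}$, let $f_k=1$. Then $\EE f_k(Z_k)=1$ and $\EE(\log f_k(Z_k)\mid\calE)=y_k/2$. For $c$ as in \eqref{eq:BL}, Jensen's inequality gives
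$$
1\ge\PP(\calE)\,\EE\Big(\prod_kf_k(Z_k)^{c_k}\,\Big|\,\calE\Big)\ge\exp\Big(-\frac{r^2}2+\frac12\sum_kc_ky_k\Big).
$$
By homogeneity, every $c\in[0,\infty)^n$ therefore satisfies
\begin{equation}\label{eq:support}
\sum_kc_ky_k\le r^2\Big\|\sum_kc_kv_kv_k^\top\Big\|=\max_{Q\succeq0,\ \mathrm{tr}\,Q\le r^2}\ \sum_kc_k\,v_k^\top Qv_k.
\end{equation}
The set $\{(v_k^\top Qv_k)_{k\le n}:Q\succeq0,\ \mathrm{tr}\,Q\le r^2\}-[0,\infty)^n$ is closed and convex. A linear functional that is bounded above on it has non-negative coefficients. By \eqref{eq:support} and the separation theorem, the set contains $y$. Take $A=Q^{1/2}$ for a corresponding $Q$.
\end{proof}

Fix $p\in(0,1)$. A sample $100(1-p)\%$-th percentile is any statistic $\hat\theta_p$ with
\begin{equation}\label{eq:perc}
\#\{k:X_k>\hat\theta_p\}\le pn\le\#\{k:X_k\ge\hat\theta_p\}.
\end{equation}
This includes $X^{(m)}$ for $p=m/n$, and every usual version of the median for $p=1/2$. Put
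$$
\bar F=\frac1n\sum_{k=1}^nF_k,\qquad\tau=\bar F^{-1}(1-p),\qquad\Delta(t)=n\big|\bar F(t)-(1-p)\big|=\sum_{k=1}^n\big|F_k(t)-F_k(\tau)\big|.
$$
Let $\calE_t=\{\hat\theta_p\ge t\}$ for $t>\tau$ and $\calE_t=\{\hat\theta_p\le t\}$ for $t<\tau$. Finally, let $\omega(u)=\Phi^{-1}\big(1/(1+u^2)\big)$, and note that $\omega(1/2)<1$ and $\omega(1/6)<2$.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:model}, and let $t\ne\tau$.
\begin{enumerate}[(i)]
\item If $\Delta(t)>K(r)/2$, then $\PP(\calE_t)\le e^{-r^2/2}$. In all cases,
$$
\PP(\calE_t)\le\exp\big(-2\Delta(t)^2/\nu\big).
$$
\item Let $r\ge2$ and $\eta,\gamma>0$. Suppose that $L(r)\ge\gamma K(r)$ and that $\eta\le F_k(\tau)\le1-\eta$ for all $k$. If $\Delta(t)\le\eta\gamma K(r)/9$, then
$$
\PP(\calE_t)\ge\Phi\big(-r-\omega(\eta\gamma)\big).
$$
\end{enumerate}
In (ii) one may take $\gamma=1$ if all $\rho_{jk}\ge0$, and $\gamma=\kappa^{-1/2}$ if $R$ has condition number $\kappa$. For every $R$ one may take $\gamma=1/3$ after changing the signs of some $Z_k$, the signs depending only on $R$ and $r$.
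\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $z_k=\Phi^{-1}(F_k(t))$ in Lemma~\ref{lem:Bern}, so that $B_k=\mathbf 1\{X_k>t\}$. Let $s=\mathrm{sign}(t-\tau)$ and $Y=s\big(\sum_kB_k-pn\big)$. Then $\EE Y=-\Delta(t)$. Almost surely no $X_k$ equals $t$, so \eqref{eq:perc} gives, up to null sets,
\begin{equation}\label{eq:incl}
\{Y>0\}\subset\calE_t\subset\{Y\ge0\}.
\end{equation}

(i) We may assume that $\PP(\calE_t)=e^{-r_0^2/2}$ for some finite $r_0\ge0$. Apply Lemma~\ref{lem:Bern}(b) to $\calE_t$. Pinsker's inequality $\kl(q,p)\ge2(q-p)^2$ and the bound $|q_k-p_k|\le1$ give $2|q_k-p_k|\le\min(2,|Av_k|)$. By \eqref{eq:incl},
$$
2\Delta(t)\le2\big(\EE(Y\mid\calE_t)-\EE Y\big)\le2\sum_k|q_k-p_k|\le K(r_0)\le r_0\sqrt\nu.
$$
Both claims follow, since $K$ is non-decreasing.

(ii) Let $\psi(h)=2\Phi(h)-1$. We first show that for $h\ge0$ and all $z$,
\begin{equation}\label{eq:gain}
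|\Phi(z\pm h)-\Phi(z)|\ge\psi(h)\min\{\Phi(z),1-\Phi(z)\}.
\end{equation}
By symmetry it suffices to treat the plus sign. As $\Phi$ is log-concave, $\Phi(z+h)/\Phi(z)$ is non-increasing in $z$. For $z\le0$ this ratio is therefore at least $\Phi(h)/\Phi(0)=1+\psi(h)$. For $z\ge0$ we get in the same way $\Phi(-z-h)/\Phi(-z)\le\Phi(-h)/\Phi(0)=1-\psi(h)$. These two bounds give \eqref{eq:gain}.

Let $x$ attain $L(r)$ and put $h_k=\langle v_k,x\rangle\ge0$. Let $\tilde\PP$ be the law under which $G\sim\calN(sx,I)$. Then $\tilde\EE B_k=\Phi(-z_k+sh_k)$, so all the means move in the direction $s$. By \eqref{eq:gain},
$$
\tilde\EE Y\ge-\Delta(t)+\sum_k\psi(h_k)\big(\eta-|F_k(t)-F_k(\tau)|\big)\ge\eta\sum_k\psi(h_k)-2\Delta(t).
$$
Concavity gives $\psi(h)\ge\frac12\psi(2)\min(2,h)\ge0.477\min(2,h)$. Since $K(r)\ge K(2)=2\sqrt\nu$,
$$
\tilde\EE Y\ge\big(0.477-\tfrac29\big)\eta\gamma K(r)\ge\tfrac12\eta\gamma\sqrt\nu.
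$$
Lemma~\ref{lem:Bern}(a), with thresholds $z_k-sh_k$, bounds the variance of $Y$ under $\tilde\PP$ by $\nu/4$. Cantelli's inequality now yields
$$
\tilde\PP(Y>0)\ge\frac{\eta^2\gamma^2}{1+\eta^2\gamma^2}=\Phi\big(-\omega(\eta\gamma)\big).
$$
By the Neyman--Pearson lemma, a half-space has the largest $\tilde\PP$-probability among sets of a given $\PP$-probability. Hence $\Phi^{-1}\big(\tilde\PP(Y>0)\big)\le\Phi^{-1}\big(\PP(Y>0)\big)+|x|$. As $|x|\le r$, (ii) follows from \eqref{eq:incl}. The values of $\gamma$ come from Lemma~\ref{lem:K}.
\end{proof}

\begin{remark}
For $R=I$ we have $\nu=n$. With $p=m/n$, part (i) then gives \eqref{eq:xia} and its lower-tail counterpart, that is, \cite[Theorem~2]{Xia} with the same constant.
\end{remark}

\begin{remark}
Sub-Gaussian bounds for signs and bounded functions of correlated normal variables were obtained in \cite{BK,ZV}. For our sums they give a variance proxy of order $n\kappa$. The proxy $\nu\le n\|R\|\le n\kappa$ does not involve the least eigenvalue of $R$.

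The quantity $K(r)$ can in turn be much smaller than $r\sqrt\nu$. If $m\ge\sqrt n$ of the $Z_k$ coincide and the others are independent, then $\nu\ge m^2$, whereas \eqref{eq:Kpos} gives $K(r)\le2m+r\sqrt n$. When $Z$ consists of independent blocks of equal variables, $\sum_k\mathrm{sign}(Z_k)$ is a weighted Rademacher sum. Formula \eqref{eq:Kpos} then reduces to the $K$-functional in Montgomery-Smith's two-sided tail estimate \cite{MS}, which is the model for Theorem~\ref{thm:general}.
\end{remark}

\section{Bounds of median for dependent variables from a scale family}\label{sec:scale}
We keep the model \eqref{eq:model} and write $M=\Med(X_1,\dots,X_n)$ for any version of $\hat\theta_{1/2}$.

\begin{definition}[\it regular scale family]\label{def:scale}
There are a continuous distribution function $D$, scales $0<\sigma_1\le\dots\le\sigma_n$ and constants $a,b>0$ such that $F_k(x)=D(x/\sigma_k)$ and
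$$
a\min(1,|u|)\le|2D(u)-1|\le b|u|\qquad\text{for all }u\in\RR.
$$
\end{definition}
Such $a$ and $b$ exist whenever $D(0)=1/2$ and $D$ has a density that is positive and continuous at $0$. Put
$$
g(t)=\sum_{k=1}^n\min(1,t/\sigma_k),\qquad t\ge0.
$$
On $[0,\sigma_n]$ the function $g$ increases strictly from $0$ to $n$ and equals $\min_{0\le j<n}\big(j+t\sum_{k>j}\sigma_k^{-1}\big)$. Its inverse is therefore the function $H$ of \eqref{eq:H}.

\begin{theorem}\label{thm:scale}
Assume \eqref{eq:model} and Definition~\ref{def:scale}. For all $t>0$,
\begin{equation}\label{eq:scale0}
\PP(|M|\ge t)\le2\exp\Big(-\frac{a^2g(t)^2}{2\nu}\Big).
\end{equation}
If $K(r)<an$, then
\begin{equation}\label{eq:scale1}
\PP\Big(|M|>H\big(K(r)/a\big)\Big)\le2e^{-r^2/2}.
\end{equation}
If $r\ge2$ and $L(r)\ge\gamma K(r)$ with $\gamma>0$, then
\begin{equation}\label{eq:scale2}
\PP\Big(|M|\ge b^{-1}H\big(\gamma K(r)/9\big)\Big)\ge2\Phi\big(-r-\omega(\gamma/2)\big).
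\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Here $p=1/2$, $\tau=0$ and $\eta=1/2$. For $t>0$,
$$
a\,g(t)\le2\Delta(\pm t)=\sum_k\big|2D(\pm t/\sigma_k)-1\big|\le g(bt).
$$
Theorem~\ref{thm:general}(i), applied at $t$ and $-t$, gives \eqref{eq:scale0}. If $K(r)<an$ and $t>H(K(r)/a)$, then $a\,g(t)>K(r)$, so $\PP(|M|\ge t)\le2e^{-r^2/2}$. Letting $t$ decrease gives \eqref{eq:scale1}. For $t=b^{-1}H(\gamma K(r)/9)$ we have $\Delta(\pm t)\le\eta\gamma K(r)/9$. Theorem~\ref{thm:general}(ii), applied to the disjoint events $\calE_t$ and $\calE_{-t}$, gives \eqref{eq:scale2}.
\end{proof}

\begin{remark}
If $D(0)=1/2$ and $D$ has a continuous density $d$, then $\Delta(\pm t)\ge t\sum_k\sigma_k^{-1}\cdot\min_{|u|\le t/\sigma_1}d(u)$. Theorem~\ref{thm:general}(i) gives
$$
\PP(|M|\ge t)\le2\exp\bigg(-\frac{2t^2}{\nu}\Big(\sum_{k=1}^n\sigma_k^{-1}\Big)^2\min_{|u|\le t/\sigma_1}d^2(u)\bigg).
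$$
This extends \cite[Theorem~5]{Xia} to every $R$, with no loss for odd $n$.

Also, $H(u)\le u/\sum_{k>u}\sigma_k^{-1}\le H(2u)$ for $u\le n/2$. So for $R=I$, \eqref{eq:scale1} and \eqref{eq:scale2} have the form of \cite[Theorems~1 and~2]{Lou}.
\end{remark}

\subsection{Median of dependent normal random variables}
In this subsection $X$ is any centered normal vector, with standard deviations $0<\sigma_1\le\dots\le\sigma_n$ and correlation matrix $R$. The function $2\Phi(u)-1$ is concave for $u\ge0$, has slope below $1$ at $0$, and exceeds $2/3$ at $u=1$. So Theorem~\ref{thm:scale} applies with $a=2/3$ and $b=1$, and gives the following.

\begin{corollary}\label{cor:normal}
If $K(r)<2n/3$, then $\PP\big(|M|>H(3K(r)/2)\big)\le2e^{-r^2/2}$. If $r\ge2$ and all $\rho_{jk}\ge0$, then
$$
\PP\Big(|M|\ge H\big(K(r)/9\big)\Big)\ge2\Phi(-r-1).
$$
For every $R$ and $r\ge2$ there are signs $\varepsilon_k$, not depending on the scales, such that
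$$
\PP\Big(\big|\Med(\varepsilon_1X_1,\dots,\varepsilon_nX_n)\big|\ge H\big(K(r)/27\big)\Big)\ge2\Phi(-r-2).
$$
\end{corollary}

\begin{remark}\label{rmk:signs}
For unrestricted $R$, the size of the median is not determined by $R$ and the unordered list of standard deviations. Let $n=2m+1\ge3$ and let $W,W'$ be independent standard normal variables. Let $Z$ consist of $m$ copies of $W$, $m$ copies of $-W$, and $W'$. Give one coordinate the scale $1/n$ and all others the scale $1$. If the small scale goes to $W'$, then $|M|\le|W'|/n$. If it goes to a copy of $W$, then $|M|=\min(|W|,|W'|)$ whenever $WW'<0$. So no harmonic mean, trimmed or not, gives a two-sided description for all $R$.
\end{remark}

The bound \eqref{eq:scale0} stops improving at $t=\sigma_n$. For normal variables, Lemma~\ref{lem:Bern} also gives a Gaussian tail on the whole line.

\begin{theorem}\label{thm:tail}
For every centered normal vector and all $t>0$,
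$$
\PP(|M|\ge t)\le2\exp\bigg(-\frac{t^2}{2\nu}\Big(\sum_{k>n/2}\sigma_k^{-1}\Big)^2\bigg).
$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $z_k=t/\sigma_k$ and $p_k=\Phi(-z_k)$. Define $y_k>0$ by $p_k=1/(1+e^{2y_k})$, and put $\lambda_k=2\sqrt{y_k\coth y_k}$. The refined Pinsker inequality of \cite{OW} states that $\kl(q,p)\ge(q-p)^2(1-2p)^{-1}\log\frac{1-p}p$ for $0<p<1/2$. Since $1-2p_k=\tanh y_k$, it reads
\begin{equation}\label{eq:OW}
\sqrt{2\,\kl(q,p_k)}\ge\lambda_k|q-p_k|.
\end{equation}
We need three elementary facts.

First, $y_k$ and $\lambda_k$ are non-increasing in $k$, while $p_k$ is non-decreasing.

Second, $\lambda_kp_k$ is non-decreasing in $k$. Indeed, the logarithmic derivative of $\sqrt{y\coth y}/(1+e^{2y})$ is
$$
\frac1{2y}-\frac1{\sinh2y}-\frac2{1+e^{-2y}}.
$$
This is negative because $1/u-1/\sinh u\le1$ for $u>0$; for $u<1$ use $\sinh u\le u/(1-u)$.

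Third, $\lambda_k(1-2p_k)\ge z_k$. Comparing the Gaussian measures of the square $[-z_k,z_k]^2$ and its inscribed disc gives $\tanh^2y_k\ge1-e^{-z_k^2/2}$. Hence
$$
z_k^2\le4\log\cosh y_k\le4y_k\tanh y_k=\lambda_k^2(1-2p_k)^2.
$$

Now suppose that $\PP(M\ge t)=e^{-r^2/2}>0$, and apply Lemma~\ref{lem:Bern}(b) to this event. Let $I=\{k:k>n/2\}$, let $k_0=\min I$, and put $e_k=(q_k-p_k)_+\le1-p_k$. By \eqref{eq:incl}, the integer $\sum_kB_k$ is at least $\lceil n/2\rceil=|I|$ on the event. Since $n-|I|\le|I|$,
$$
\sum_ke_k\ge|I|-\sum_kp_k\ge\sum_{k\in I}(1-p_k-p_{k_0}).
$$
Using \eqref{eq:dual}, \eqref{eq:OW} and the three facts in turn, we get
\begin{align*}
r\sqrt\nu\ge\sum_k\lambda_ke_k&\ge\lambda_{k_0}\sum_ke_k-\sum_{k\in I}(\lambda_{k_0}-\lambda_k)(1-p_k)\\
&\ge\sum_{k\in I}\big[\lambda_k(1-p_k)-\lambda_{k_0}p_{k_0}\big]\ge\sum_{k\in I}\lambda_k(1-2p_k)\ge t\sum_{k\in I}\sigma_k^{-1}.
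\end{align*}
This bounds $\PP(M\ge t)$. The same argument for $-X$ bounds $\PP(M\le-t)$.
\end{proof}

The constant in the exponent is optimal, even for large $n$ and $\sigma_k\equiv1$. If $m+1$ of $n=2m+1$ standard normal variables coincide and the others are independent, then $M\sim\calN(0,1)$ and $\nu=(m+1)^2+m$.

When the scales grow at most polynomially, we obtain the order of the expectation.

\begin{corollary}\label{cor:mean}
Suppose that all $\rho_{jk}\ge0$ and that $k^{-\alpha}\sigma_k$ is non-increasing for some $\alpha\ge0$. Then, with constants depending only on $\alpha$,
$$
\EE|M|\asymp H(\sqrt\nu),\qquad\nu=\sum_{j,k}\rho_{jk}.
$$
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
We first show that for $s\ge1$ and $0<u\le n$,
\begin{equation}\label{eq:doubling}
H\big(\min(n,su)\big)\le(3s)^{\alpha+1}H(u).
\end{equation}
Let $t=H(u)$ and $l=\#\{k:\sigma_k\le2st\}$. If $l\le u/2$, the indices $k>l$ contribute at least $u/2$ to $g(t)$, and so $g(2st)\ge su$. If $l>u/2$, every $k\le\min(n,3sl)$ has $\sigma_k\le(3s)^\alpha\sigma_l\le(3s)^{\alpha+1}t$, and there are at least $\min(n,2sl)$ such $k$. In both cases $g\big((3s)^{\alpha+1}t\big)\ge\min(n,su)$, which proves \eqref{eq:doubling}.

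Corollary~\ref{cor:normal} with $r=2$ gives $\EE|M|\ge2\Phi(-3)H(2\sqrt\nu/9)$. The lower bound follows from \eqref{eq:doubling} with $s=9/2$.

For the upper bound, put $t_s=(3s)^{\alpha+1}H(\sqrt\nu)$ and $s_0=n/\sqrt\nu\ge1$. For $1\le s\le s_0$ we have $g(t_s)\ge s\sqrt\nu$, and \eqref{eq:scale0} gives $\PP(|M|\ge t_s)\le2e^{-2s^2/9}$. For $s>s_0$ we have $t_s\ge(s/s_0)t_{s_0}\ge(s/s_0)\sigma_n$, and Theorem~\ref{thm:tail} gives $\PP(|M|\ge t_s)\le2e^{-s^2/8}$. Integrating these tails completes the proof.
\end{proof}

\begin{remark}
For equal variances and any non-negative correlations, the sample median and the sample mean thus have the same expected magnitude up to universal constants. For $\sigma_k=k^\alpha$, the order of $\EE|M|$ is $\sqrt\nu\,n^{\alpha-1}$ if $\alpha<1$, it is $\sqrt\nu/\log(2n/\sqrt\nu)$ if $\alpha=1$, and it is $\nu^{\alpha/2}$ if $\alpha>1$. The non-dispersion condition of \cite{Xia} allows only $\alpha\le1/2$.
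\end{remark}

\subsection{Median of dependent Cauchy and Laplace random variables}
For the standard Cauchy and Laplace distributions, $|2D(u)-1|$ equals $\frac2\pi\arctan|u|$ and $1-e^{-|u|}$, respectively. Both are concave in $|u|$, and both satisfy Definition~\ref{def:scale} with $a=1/2$ and $b=1$. Theorem~\ref{thm:scale} takes the following form.

\begin{corollary}
Assume \eqref{eq:model} with Cauchy marginals, or with Laplace marginals, of scales $\sigma_k$. If $K(r)<n/2$, then $\PP\big(|M|>H(2K(r))\big)\le2e^{-r^2/2}$. If $r\ge2$ and all $\rho_{jk}\ge0$, then $\PP\big(|M|\ge H(K(r)/9)\big)\ge2\Phi(-r-1)$.
\end{corollary}

\section{Moments of the median of independent random variables}\label{sec:moments}
In Theorem~\ref{thm:scale}, as in \cite{Lou}, the upper and lower bounds differ by a constant inside $H$. Their ratio can be large if the scales jump. For independent variables we now give moment bounds whose ratio is bounded for all scales.

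Let $X_k=\sigma_k\xi_k$, where the $\xi_k$ are independent, symmetric and continuously distributed, and
\begin{equation}\label{eq:beta}
1-e^{-\beta u}\le\PP(|\xi_k|\le u)\le\beta u\qquad\text{for all }u\ge0.
\end{equation}
This holds with $\beta=\sqrt{2/\pi}$ for standard normal variables and with $\beta=1$ for Laplace variables \cite[Section~2]{LT}. In this section $M=X^{(\lceil n/2\rceil)}$ and $m=\lfloor n/2\rfloor$. Let
$$
\mu_j=\binom{2m+1-j}{m}2^{-(2m+1-j)},\qquad1\le j\le m+1,
$$
be the probabilities from Banach's matchbox problem.

\begin{theorem}\label{thm:moments}
For $q>0$ put $J_q=\sum_{j=1}^{m+1}\mu_j\int_{j-1}^jH(u)^q\,du$. For all $n$ and all scales,
$$
J_q\le\beta^q\,\EE|M|^q\le2^q\,\Gamma(q+2)\,J_q.
$$
In particular, $J_1\le\beta\,\EE|M|\le4J_1$.
\end{theorem}

The proof joins two known ideas. One is the representation of order statistics of symmetric variables through their absolute values \cite{Gov,Bal}. The other is the partition method of \cite{GLSW,LT}. That method loses a logarithm on a single order statistic, but not on the sum of the $j$ smallest; inequality \eqref{eq:partial} below is a version of \cite[Theorem~5.1]{LT} with tighter constants. The link is that $\mu_j$ is monotone, so only such sums are needed.

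\begin{proof}[Proof of Theorem~\ref{thm:moments}]
By scaling, assume that $\beta=1$. Let $Y_1<\dots<Y_n$ be the ordered values of $|X_k|$. Their signs are independent fair signs, independent of $(Y_j)$. Reveal the signs starting from $Y_n$. Then $M$ is the variable that carries the $\lceil n/2\rceil$-th plus sign or the $(m+1)$-th minus sign, and exactly one of these exists. This variable has absolute value $Y_j$ with probability
$$
\bigg[\binom{n-j}{\lceil n/2\rceil-1}+\binom{n-j}{m}\bigg]2^{-(n-j+1)}.
$$
For both parities of $n$, this is $\mu_j$ if $j\le m+1$ and $0$ otherwise. Hence $\EE|M|^q=\sum_j\mu_j\EE Y_j^q$.

With $\mu_{m+2}=0$, we have
\begin{equation}\label{eq:rec}
(2m+1-j)\mu_{j+1}=2(m+1-j)\mu_j,\qquad1\le j\le m+1,
\end{equation}
so $\mu_j$ is non-increasing. By Abel summation it suffices to prove, for each $j\le n$, that
\begin{equation}\label{eq:partial}
\int_0^jH(u)^q\,du\le\EE\sum_{i\le j}Y_i^q\le2^q\,\Gamma(q+2)\int_0^jH(u)^q\,du.
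\end{equation}

Let $N(t)=\#\{k:|X_k|\le t\}$. Then $\EE N(t)\le g(t)$ by \eqref{eq:beta}, and Jensen's inequality gives the lower bound:
$$
\EE\sum_{i\le j}Y_i^q=\int_0^\infty qt^{q-1}\,\EE\big(j-N(t)\big)_+dt\ge\int_0^\infty qt^{q-1}\big(j-g(t)\big)_+dt=\int_0^jH(u)^q\,du.
$$

For the upper bound, let $h=H(j)$ and $l=\#\{k:\sigma_k<h\}$. Since $g(h)=j$, the numbers $h/\sigma_k$, $k>l$, lie in $(0,1]$ and sum to $j-l$. For $t\le h$ we thus have $j-g(t)=\sum_{k\le l}(1-t/\sigma_k)_++(j-l)(1-t/h)$, and so
\begin{equation}\label{eq:intH}
\int_0^jH(u)^q\,du=\frac1{q+1}\Big(\sum_{k\le l}\sigma_k^q+(j-l)h^q\Big).
\end{equation}
Let each of these numbers that is at least $1/2$ form its own group. Collect the others greedily into groups with sum in $[1/2,1)$, leaving a remainder below $1/2$. Every group has sum at most $1$, so there are at least $j-l$ groups. Take $j-l$ of them and add the singletons $\{1\},\dots,\{l\}$. This gives $j$ disjoint index sets $S$, and $\sum_{i\le j}Y_i^q\le\sum_S\min_{k\in S}|X_k|^q$.

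By \eqref{eq:beta} and independence, $\PP(\min_{k\in S}|X_k|>t)\le\exp(-t\sum_{k\in S}\sigma_k^{-1})$. Therefore
$$
\EE\sum_{i\le j}Y_i^q\le\Gamma(q+1)\Big(\sum_{k\le l}\sigma_k^q+(j-l)(2h)^q\Big).
$$
Comparison with \eqref{eq:intH} proves \eqref{eq:partial}.
\end{proof}

\begin{corollary}\label{cor:lower}
If $X_k\sim\calN(0,\sigma_k^2)$ are independent, then for all $n$ and all scales,
$$
\EE|M|\ge\frac{\sqrt n-0.63}{\sum_{k=1}^n\sigma_k^{-1}}.
$$
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Summing \eqref{eq:rec} over $j$ gives $\sum_jj\mu_j=(2m+1)\mu_1$. Wallis' inequality states that $\mu_1=\binom{2m}m4^{-m}\ge\big(\pi(m+\frac12)\big)^{-1/2}$. Hence $\sum_jj\mu_j\ge\sqrt{2n/\pi}$. Since $H(u)\ge u/\sum_k\sigma_k^{-1}$, we get $J_1\ge\big(\sqrt{2n/\pi}-\frac12\big)/\sum_k\sigma_k^{-1}$. Apply Theorem~\ref{thm:moments} with $\beta=\sqrt{2/\pi}$, and note that $\sqrt{\pi/8}<0.63$.
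\end{proof}

\begin{remark}
The coefficient of $\sqrt n$ is optimal, because $\EE|M|\sim\sigma/\sqrt n$ when $\sigma_k\equiv\sigma$.

No reverse inequality holds for all scales. In the motivating example of \cite{Xia}, let $n_2$ variables have scale $1$ and let $n_1=n-n_2\ge1$ variables have scale $\sigma\ge1$. Then $H(u)=\max\{u/(n_2+n_1/\sigma),\,(u-n_2)\sigma/n_1\}$, and Theorem~\ref{thm:moments} gives, with universal constants,
$$
\EE|M|\asymp\frac{\sqrt n}{n_2+n_1/\sigma}+\frac{\sigma}{n_1}\sum_{j>n_2}(j-n_2)\mu_j.
$$
The first term is the harmonic mean bound. The second is unbounded in $\sigma$ whenever $n_2\le n/2$, even if the non-dispersion condition holds.
\end{remark}

\section{Discussion}
For percentiles under a Gaussian copula, the marginal distributions enter through $\Delta(t)$ and the dependence enters through $K(r)$. For the median of normal variables, the trimmed harmonic mean gives an upper bound for every $R$. It gives a two-sided description when $R$ has non-negative entries or a bounded condition number, and by Remark~\ref{rmk:signs} it cannot do so for all $R$. Under independence the plain harmonic mean always bounds $\EE|M|$ from below, and the exact order is the average of $H$ in Theorem~\ref{thm:moments}.

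Some problems remain. Under dependence we determine $\EE|M|$ only under the growth condition of Corollary~\ref{cor:mean}, since the signs are no longer independent of the absolute values. The lower bound in Theorem~\ref{thm:general} degrades as $\eta\to0$, so it does not describe extreme percentiles. Finally, both Lemma~\ref{lem:Bern} and the shift argument use the Gaussian structure, and we do not know an analogue of $K(r)$ for general log-concave vectors.

\end{document}
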